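# Which LMI regions admit exact LMIs for learning controllers from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear system generates input and state data under a disturbance with an energy bound. The task is to find a gain $K$ and a common Lyapunov matrix $P$ that place the closed-loop eigenvalues in an LMI region for all systems consistent with the data. The known linear matrix inequalities (LMIs) for this task are exact for vertical halfplanes and for disks centered on the real axis, and are in general only sufficient. We ask whether a better LMI could be exact for other regions. Exact means that it describes all solutions $(P,KP)$, with any size and any number of auxiliary variables. We prove that a nonempty LMI region has a description admitting an exact LMI for all full-rank data, in all dimensions, if and only if it is a finite intersection of such halfplanes and disks. For every description of any other region, exactness fails for every controllable nominal system of large enough order, with suitably chosen, arbitrarily small uncertainty. For the standard damping cone, it fails for every controllable nominal system of order at least 20 and every nondegenerate uncertainty ellipsoid that is scaled down enough. With an invertible input matrix it fails from order 5, below an explicit uncertainty threshold.

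## I. Introduction

Noisy data determine a set of models, and a controller learned from them has to work for the whole set. Under an energy bound on the disturbance, this set is a matrix ellipsoid. Quadratic stabilization of the ellipsoid is equivalent to an LMI, by a matrix S-lemma [16] or by Petersen's lemma [2], [13].

Transient performance can be specified by confining the eigenvalues to an LMI region [5]. Sufficient conditions for doing so under norm-bounded uncertainty go back to [6], and the data-based problem was posed by Bisoffi, De Persis and Tesi [3]. They obtain an equivalent LMI when the matrix $\beta$ describing the region has rank one. For other regions, including the cone that bounds the damping ratio, they relax a repeated uncertainty block to a full one, or approximate the region from inside by disks. This raises a question that, to our knowledge, has not been examined: is the loss due to these techniques, or is it unavoidable for every LMI?

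We show that it is unavoidable. Theorem 1 classifies all descriptions of nonempty LMI regions, of any size. After redundant parts are removed, either a description splits into blocks of rank one, and Petersen's lemma gives an exact LMI, or there are data for which no exact LMI exists. Such data exist for every controllable nominal system of large enough order, even with one input. For the damping cone, Theorems 2 and 3 give explicit orders and need no special shape of the ellipsoid. We also identify the regions with $\beta$ of rank one and size greater than two, which [3] left open.

Convex semialgebraic sets without LMI representation were first found by Scheiderer [15]. Further examples arise from separable states [7] and from curvature operators in dimension five [1]. We apply the method of [15], [7] to one model cone. Our main work is to find this cone in the design problem whenever a block of rank greater than one is present.

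***Structure:*** Section II collects known facts, and Section III formulates the question. The classification is stated in Section IV. Section V develops the obstruction, Section VI applies it to damping cones, and Section VII completes the proof of the classification.

***Notation:*** $X^*$ is the conjugate transpose and $\operatorname{He}X:=X+X^*$. For real matrices, $\langle X,Y\rangle:=\operatorname{trace}(X^\top Y)$. The Euclidean or Frobenius norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. The symbols $\otimes$ and $\oplus$ denote Kronecker product and direct sum, $e_i$ is a coordinate vector, and $j^2=-1$.

## II. Review on LMI regions and spectrahedral shadows

**Definition 1** [5]. An LMI region is a set
$$\mathcal S=\{z\in\mathbb C:\alpha+z\beta+\bar z\beta^\top\prec0\}$$
with $\alpha=\alpha^\top$ and $\beta$ in $\mathbb R^{s\times s}$. We call $(\alpha,\beta)$ a *description* of $\mathcal S$.

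A region has many descriptions, and direct sums of descriptions describe intersections. Let
$$M(X,P):=\alpha\otimes P+\operatorname{He}\{\beta\otimes XP\}.$$

**Fact 1** [5]. All eigenvalues of a real matrix $X$ lie in $\mathcal S$ if and only if $M(X,P)\prec0$ for some $P\succ0$.

**Fact 2** [13], [2]. For real $D=D^\top$, $E$ and $G$, one has $D+\operatorname{He}\{E\Upsilon G\}\prec0$ for all real $\Upsilon$ with $\|\Upsilon\|\le1$ if and only if $D+\tau EE^\top+\tau^{-1}G^\top G\prec0$ for some $\tau>0$.

**Definition 2.** A *spectrahedral shadow*, or shadow, is an affine image of a set $\{w:\Lambda(w)\succeq0\}$, where $\Lambda$ is an affine function with symmetric matrix values.

**Fact 3** [12], [15]. Solution sets of strict LMIs are shadows. Affine images and preimages, finite intersections, conic hulls and closures of shadows are shadows.

## III. Exact LMIs for data-driven control

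### A. Problem formulation

We use the setting of [3]. The system is $x^\circ=A_\star x+B_\star u+d$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $x^\circ$ equal to $\dot x$ or $x^+$. The data satisfy $X_1=A_\star X_0+B_\star U_0+D_0$ for an unknown $D_0$ with $D_0D_0^\top\preceq\Delta\Delta^\top$. The next assumption holds throughout.

**Assumption 1.** $\mathbf A:=\begin{bmatrix}X_0\\U_0\end{bmatrix}\begin{bmatrix}X_0\\U_0\end{bmatrix}^\top\succ0$.

Let $Z_{\rm c}^\top=[A_{\rm c}\ \ B_{\rm c}]$ be the least-squares estimate, called the nominal system. Let $D_{\rm c}$ be its residual and $\mathbf Q:=\Delta\Delta^\top-D_{\rm c}D_{\rm c}^\top\succeq0$. By [3, §III-B], the matrices $[A\ \ B]$ consistent with the data form the set
$$\mathcal C=\{Z_{\rm c}^\top+\mathbf Q^{1/2}\Upsilon^\top\mathbf A^{-1/2}:\Upsilon\text{ real},\ \|\Upsilon\|\le1\}.\tag{1}$$
Every $\mathbf Q\succeq0$ can occur. For instance, if $D_0=0$, then the nominal system is the true one and $\mathbf Q=\Delta\Delta^\top$.

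With $Y=KP$ and $\Theta:=\begin{bmatrix}P\\Y\end{bmatrix}$, the solutions of the design problem of [3] form the convex set
$$\mathcal F:=\big\{\Theta:P=P^\top\succ0,\ \ \alpha\otimes P+\operatorname{He}\{\beta\otimes(AP+BY)\}\prec0\ \ \forall\,[A\ \ B]\in\mathcal C\big\}.\tag{2}$$

**Definition 3.** $\mathcal F$ *has an exact LMI* if its closure is a shadow.

By Fact 3, this holds whenever $\mathcal F$ is described by finitely many strict or nonstrict LMIs in $P$, $Y$ and auxiliary variables. Their sizes and coefficients may depend on the data in any way.

**Remark 1.** Suppose that $\mathcal F$ has no exact LMI, and take any LMI that is sufficient for $\Theta\in\mathcal F$. By separation, there is one additional strict affine inequality on $\Theta$ under which the design problem is feasible and that LMI is not. Definition 3 concerns the solution set in the variables $(P,Y)$. It does not address tests of feasibility alone, or other algorithms. Some restriction on the variables is needed, since general semialgebraic changes of variables and slack variables can turn any contractible open semialgebraic solution set into an LMI [11].

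### B. Reduced form of a description

The following reduction is standard for matrix pencils, cf. [8]. A nonempty $\mathcal S$ is convex and symmetric about the real axis, so it contains a real point $c$. After a congruence of $(\alpha,\beta)$, we have $\alpha+c(\beta+\beta^\top)=-I$. After a further orthogonal congruence, $\beta=\beta_1\oplus\dots\oplus\beta_q$ with each $\beta_i$ *irreducible*: no nontrivial subspace is invariant under both $\beta_i$ and $\beta_i^\top$.

For a real square matrix $X$ of any size, let $\lambda_i(X)$ be the largest eigenvalue of $\operatorname{He}\{\beta_i\otimes X\}$. Then
$$M(X,P)\prec0\iff\lambda_i(P^{-1/2}XP^{1/2}-cI)<1\quad\text{for all }i.\tag{3}$$
Block $i$ is *redundant* if, for all $X$, the conditions $\lambda_l(X)<1$, $l\ne i$, imply $\lambda_i(X)<1$. Delete redundant blocks one at a time. We call the result a *reduced form*. It has no zero blocks and gives the same set $\mathcal F$.

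## IV. Classification of LMI regions

**Theorem 1.** Let $\beta_1,\dots,\beta_q$ be the blocks of a reduced form of a description of a nonempty LMI region $\mathcal S$.

(a) Suppose that every block has rank one, $\beta_i=\eta_i\gamma_i^\top$. Then $\mathcal S$ is an intersection of $q$ vertical halfplanes or disks centered on the real axis. For all data, $\Theta\in\mathcal F$ if and only if $P\succ0$ and there are $\tau_1,\dots,\tau_q>0$ such that, for each $i$,
$$\begin{bmatrix}-I\otimes P+\operatorname{He}\{\beta_i\otimes(Z_{\rm c}^\top\Theta-cP)\}+\tau_i\,\eta_i\eta_i^\top\otimes\mathbf Q&\gamma_i\otimes\Theta^\top\\ \gamma_i^\top\otimes\Theta&-\tau_i\mathbf A\end{bmatrix}\prec0.\tag{4}$$

(b) Suppose that some block has rank at least two. Then there is $\bar n$, depending only on the description, with the following property. For every $n\ge\bar n$, $m\ge1$, controllable $(A_{\rm c},B_{\rm c})$ and $\mathbf A\succ0$, there are matrices $\mathbf Q\succ0$ of arbitrarily small norm for which $\mathcal F$ has no exact LMI.

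*Proof.* Part (b) is proved in Section VII. For (a), the span of $\eta_i$ and $\gamma_i$ is invariant under $\beta_i$ and $\beta_i^\top$, so $\beta_i$ has size one or two. Size one gives a vertical halfplane. For size two, $\eta_i$ and $\gamma_i$ are independent. With $w=z-c$, the matrix $w\beta_i+\bar w\beta_i^\top$ has at most one positive eigenvalue. Hence the region of the block is given by
$$0<\det(I-w\beta_i-\bar w\beta_i^\top)=1-2\eta_i^\top\gamma_i\operatorname{Re}w-\big(|\eta_i|^2|\gamma_i|^2-(\eta_i^\top\gamma_i)^2\big)|w|^2,$$
which is a disk centered on the real axis.

The uncertain term of block $i$ is $\operatorname{He}\{(\eta_i\otimes\mathbf Q^{1/2})\Upsilon^\top(\gamma_i^\top\otimes\mathbf A^{-1/2}\Theta)\}$. Fact 2 and a Schur complement give (4). ∎

Condition (4) is that of [3, Thm. 2 and Cor. 2], with one multiplier per block. We keep the multipliers free because scaling $\Theta$ normalizes only one of them. The new part of the theorem is (b).

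**Corollary 1.** A nonempty LMI region has a description for which $\mathcal F$ has an exact LMI for all $n$, $m$ and all data satisfying Assumption 1 if and only if it is a finite intersection of vertical halfplanes and disks centered on the real axis.

*Proof.* Such a description cannot fall under (b), so (a) gives the shape of the region. Conversely, the direct sum of the rank-one descriptions of the halfplanes and disks falls under (a). ∎

**Example 1.** Of the regions listed in [3], only vertical halfplanes, vertical strips and disks pass this test. Horizontal strips, noncircular ellipses, parabolas, hyperbolas and cones fail it, however they are described.

**Example 2.** If $\beta$ has rank one and $\mathcal S\ne\emptyset$, the reduced form has a single block. So $\mathcal S$ is one halfplane or one disk for every $s$. This settles the case $s>2$ raised in [3, §V].

**Example 3.** The description matters too. Let $J_3$ be the $3\times3$ nilpotent Jordan block. Then $(-I,J_3/\sqrt2)$ describes the unit disk, but $J_3$ is irreducible of rank two, so (b) applies.

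## V. An obstruction to exact LMIs

Let $\mathcal P$ be the cone of Hermitian forms on $\mathbb C^5$ that are nonnegative on the quadric $\{\xi:\xi^\top\xi=0\}$. Let
$$h_0(\xi):=|\xi_2|^2+\dots+|\xi_5|^2-|\xi_1|^2,\qquad \mathbb O:=\{O\in\mathbb C^{5\times5}:O^\top O=I\}.$$
By the triangle inequality, $h_0\circ O\in\mathcal P$ for all $O\in\mathbb O$. The next lemma is proved in the Appendix.

**Lemma 1.** No convex cone that is contained in $\mathcal P$ and contains $h_0\circ O$ for all $O\in\mathbb O$ is a shadow. In particular, $\mathcal P$ is not a shadow.

We will obtain such cones from tangent cones of $\mathcal F$. From now on, the description is the direct sum of a distinguished summand, again called $(\alpha,\beta)$ and of size $s$, and possibly of other summands. Fix a factorization $\beta=LR^\top$, write $\mathbf Q=\epsilon^2Q$ with $Q\succ0$, and let $p:=(\Theta,Q,\epsilon)$. For $V\in\mathbb R^{n\times s}$, set $a:=Q^{1/2}VL$, $b:=\mathbf A^{-1/2}\Theta VR$ and
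$$\begin{aligned}\Xi_p[V]&:=\langle P,V\alpha V^\top\rangle+2\langle Z_{\rm c}^\top\Theta,V\beta V^\top\rangle+\epsilon(|a|^2+|b|^2),\\ \Gamma_p[V]&:=a^\top a-b^\top b.\end{aligned}\tag{5}$$
For $L=\beta$, $R=I$ and $\epsilon=1$, negative definiteness of $\Xi_p$ is the sufficient condition of [3, Thm. 1]. The equation $\Gamma_p[V]=0$ identifies the $V$ on which this relaxation is tight.

**Lemma 2.** Let $p$ have $P\succ0$ and $\epsilon>0$, and let $\Theta$ satisfy the inequality in (2) for the other summands. Suppose that $\Xi_p$ is negative semidefinite with kernel $\mathcal N$. Let $\mathcal H$ be the space of restrictions to $\mathcal N$ of the directional derivatives of $\Xi_p$ with respect to $\Theta$, and suppose that $\mathcal H$ contains a definite form. If $\mathcal F$ has an exact LMI, then
$$\mathcal H_+:=\{h\in\mathcal H:h\ge0\text{ on }\mathcal A\},\qquad\text{where }\mathcal A:=\{V\in\mathcal N:\Gamma_p[V]=0\},$$
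is a shadow.

*Proof.* Evaluate the quadratic form of the distinguished summand of (2) on the stacked columns of $V$, for the system given by $\Upsilon$ in (1). The value is
$$f(\Theta,\Upsilon,V)=\Xi_p[V]-\epsilon\big(|a|^2+|b|^2-2\langle\Upsilon a,b\rangle\big).$$
The bracket is nonnegative. It vanishes exactly when $\Upsilon a=b$ and $\Upsilon^\top b=a$, and such a contraction exists exactly when $a^\top a=b^\top b$. Thus $\max_\Upsilon f(\Theta,\Upsilon,V)\le0$, with equality precisely on $\mathcal A$.

Let $h$ be the derivative of $\Xi_p$ in a direction $\Theta'$. We claim that
$$\Theta+t\Theta'\in\mathcal F\text{ for some }t>0\iff h<0\text{ on }\mathcal A\setminus\{0\}.\tag{6}$$
For $V\in\mathcal A$, fix a contraction $\Upsilon$ with $\Upsilon a=b$. Then $f(\Theta+t\Theta',\Upsilon,V)=t\,h[V]$, which proves the forward implication.

Conversely, on a neighborhood of $\mathcal A$ in the unit sphere, $h$ is bounded above by a negative constant. There, $f(\Theta+t\Theta',\Upsilon,V)\le t\,h[V]+O(t^2)<0$ for small $t>0$, uniformly in $\Upsilon$ and $V$. On the rest of the sphere, $f$ is negative at $t=0$ and stays so by compactness. The remaining constraints in (2) are strict at $t=0$ and also persist. This proves (6).

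Since $\mathcal H$ contains a definite form, the set of directions in (6) is nonempty. Its closure, which is the closed conic hull of $\mathcal F-\Theta$, is therefore given by $h\le0$ on $\mathcal A$. The map $\Theta'\mapsto-h|_{\mathcal N}$ takes it onto $\mathcal H_+$, and Fact 3 applies. ∎

The next lemma allows us to reach such points $p$ from the noise-free case. Let $\mathbb G$ be a group of orthogonal matrices such that $\Xi_p[Vg]=\Xi_p[V]$ for all $p$, $V$ and $g\in\mathbb G$. Quadratic forms with this symmetry are called *invariant*.

**Lemma 3.** Let $(A_{\rm c},B_{\rm c})$ be controllable and $p_0=(\Theta_0,Q_0,0)$ with $P_0\succ0$. Let $\Xi_{p_0}$ be negative semidefinite with kernel $\mathcal N_0$, and let $\mathcal H_0$ be the space of invariant quadratic forms on $\mathcal N_0$. Suppose that every element of $\mathcal H_0$ equals $V\mapsto\langle H,V\beta V^\top\rangle$ for some real $H$.

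Then, for $p$ near $p_0$, there are injective linear maps $E_p:\mathcal N_0\to\mathbb R^{n\times s}$ and forms $\Sigma_p\in\mathcal H_0$, smooth in $p$, such that:

(i) $E_{p_0}V=V$, $\Sigma_{p_0}=0$ and $E_p(Vg)=(E_pV)g$ for $g\in\mathbb G$. For $\epsilon=0$, neither $E_p$ nor $\Sigma_p$ depends on $Q$.

(ii) The derivative of $\Sigma_p$ with respect to $\Theta$ maps onto $\mathcal H_0$.

(iii) If $\Sigma_p=0$, then $\Xi_p$ is negative semidefinite with kernel $E_p\mathcal N_0$, and $E_p$ identifies the space $\mathcal H$ of Lemma 2 with $\mathcal H_0$.

*Proof.* Near $p_0$, $\Xi_p$ is negative definite on $\mathcal N_0^\perp$. Let $E_pV$ be its unique maximizer on $V+\mathcal N_0^\perp$, and let $\Sigma_p[V]:=\Xi_p[E_pV]$ be the Schur complement. This gives (i) and the first part of (iii). By stationarity of the maximizer, the derivative of $\Sigma_p$ is the derivative of $\Xi_p$ composed with $E_p$. So the rest of (iii) follows from (ii). Since surjectivity is an open condition, it remains to prove (ii) at $p_0$.

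Let $K=Y_0P_0^{-1}$ and $A_{\rm cl}=A_{\rm c}+B_{\rm c}K$. Every real $H$ can be written as
$$H=(A_{\rm cl}T-TA_{\rm cl}+B_{\rm c}K')P_0.$$
Indeed, if $N$ is orthogonal to all matrices in the parentheses, then $N^\top$ commutes with $A_{\rm cl}$ and $N^\top B_{\rm c}=0$. Hence $N^\top A_{\rm cl}^iB_{\rm c}=0$ for all $i$, and $N=0$ by controllability.

In the direction $P'=TP_0+P_0T^\top$, $Y'=KP'+K'P_0$, the derivative of $\Xi_p$ at $p_0$ has the matrix
$$\operatorname{He}\{(I\otimes T)M(A_{\rm cl},P_0)\}+\operatorname{He}\{\beta\otimes H\}.$$
On $\mathcal N_0$, the form of the first term vanishes, and that of the second is $2\langle H,V\beta V^\top\rangle$. ∎

The space $\mathcal H_0$ contains the definite form $|V|^2$, as Lemma 2 requires.

## VI. Damping cones

For $\theta\in(0,\pi/2)$, the cone $\{x+jy:|y|\cos\theta<-x\sin\theta\}$ has the standard description
$$\alpha=0,\qquad\beta=\begin{bmatrix}\sin\theta&\cos\theta\\-\cos\theta&\sin\theta\end{bmatrix}.\tag{7}$$
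Take $L=I$ and $R=\beta^\top$. Identify $V=[\operatorname{Re}\xi\ \ \operatorname{Im}\xi]$ with $\xi\in\mathbb C^n$, as in the theory of the real stability radius [14]. Put $\kappa:=\sin\theta-j\cos\theta$ and $W:=\Theta^\top\mathbf A^{-1}\Theta$. Then $VR$ corresponds to $\kappa\xi$, and $\langle H,V\beta V^\top\rangle=\operatorname{Re}(\kappa\,\xi^*H\xi)$. As $H$ ranges over the real matrices, this gives all Hermitian forms. The form $\Xi_p$ is Hermitian, with matrix
$$\operatorname{He}\{\kappa Z_{\rm c}^\top\Theta\}+\epsilon(Q+W).$$
Knowing the Gram matrix of $[\operatorname{Re}w\ \ \operatorname{Im}w]$ is equivalent to knowing $w^*w$ and $w^\top w$. Therefore $\Gamma_p[V]=0$ is equivalent to
$$\phi(\xi):=\xi^*(Q-W)\xi=0,\qquad\psi(\xi):=\xi^\top(Q-\kappa^2W)\xi=0.$$
We call $(\phi,\psi)$ *obstructing* on a complex space if that space has a five-dimensional subspace $\mathcal U$ on which $\phi$ vanishes and $\psi$ is nondegenerate.

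**Lemma 4.** Suppose that the hypotheses of Lemma 2 on $p$ hold for (7), with $\mathcal H$ the space of all Hermitian forms on $\mathcal N$. If $(\phi,\psi)$ is obstructing on $\mathcal N$, then $\mathcal F$ has no exact LMI.

*Proof.* In a suitable basis of $\mathcal U$, the set $\mathcal A\cap\mathcal U$ is $\{\xi^\top\xi=0\}$. Restriction to $\mathcal U$ thus maps $\mathcal H_+$ into $\mathcal P$. Conversely, take a Hermitian form on $\mathcal U$ that is positive on $(\mathcal A\cap\mathcal U)\setminus\{0\}$. Extend it to $\mathcal N$ and add a large multiple of the squared distance to $\mathcal U$. By compactness, the result lies in $\mathcal H_+$. So the closure of the image of $\mathcal H_+$ is $\mathcal P$, and the claim follows from Lemmas 1 and 2 and Fact 3. ∎

For an invertible input matrix, a suitable $p$ comes from a Riccati equation.

**Theorem 2.** Consider the description (7). Let $m=n\ge5$, let $B_{\rm c}$ be invertible, and let $\mathbf Q\succ0$ satisfy
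$$\left\|\mathbf A^{-1/2}\begin{bmatrix}0\\B_{\rm c}^{-1}\end{bmatrix}\mathbf Q^{1/2}\right\|<\sin\theta.\tag{8}$$
Then $\mathcal F$ has no exact LMI.

*Proof.* Take $\epsilon=1$ and $\Theta=\Theta_1P+\Theta_2$, where
$$\Theta_1=\begin{bmatrix}I\\-B_{\rm c}^{-1}A_{\rm c}\end{bmatrix},\qquad\Theta_2=-\frac1{\sin\theta}\begin{bmatrix}0\\B_{\rm c}^{-1}\mathbf Q\end{bmatrix}.$$
Then $Z_{\rm c}^\top\Theta=-\mathbf Q/\sin\theta$, so $\Xi_p$ has matrix $W-\mathbf Q$. With $G=\Theta_1^\top\mathbf A^{-1}\Theta_1\succ0$ and $F=-\Theta_1^\top\mathbf A^{-1}\Theta_2$, the equation $W=\mathbf Q$ reads
$$F^\top P+PF-PGP+(\mathbf Q-\Theta_2^\top\mathbf A^{-1}\Theta_2)=0.$$
The constant term is positive definite by (8). Hence there is a solution $P\succ0$ with $F-GP$ Hurwitz. For this solution, $\mathcal N=\mathbb C^n$, $\phi=0$ and $\psi(\xi)=(1-\kappa^2)\xi^\top\mathbf Q\xi$. Since $\kappa^2\ne1$, the pair is obstructing.

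In the directions $\Theta_1P'$, the derivative of $\Xi_p$ is $-\operatorname{He}\{P'(F-GP)\}$. This ranges over all real symmetric matrices. In the direction $P'=0$, $Y'=B_{\rm c}^{-1}H$ with $H$ skew-symmetric, the derivative has imaginary part $-2H\cos\theta$. So $\mathcal H$ contains all Hermitian forms, and Lemma 4 applies. ∎

**Example 4.** Five integrators $\dot x=u$, with $\mathbf A=I$ and $\mathbf Q=\delta^2I$, have no exact LMI for any $0<\delta<\sin\theta$.

In higher order, controllability is enough.

**Theorem 3.** Consider the direct sum of (7) and any description of an LMI region $\mathcal S'$ that meets the boundary of the cone, where $\mathcal S'=\mathbb C$ is allowed. Let $n\ge20$ and $m\ge1$. For every controllable $(A_{\rm c},B_{\rm c})$, $\mathbf A\succ0$ and $Q\succ0$, there is $\bar\epsilon>0$ such that $\mathcal F$ has no exact LMI when $\mathbf Q=\epsilon^2Q$ and $0<\epsilon<\bar\epsilon$.

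*Proof.* *Step 1: the gain.* By Heymann's lemma [10], there are $K_0$ and $u_0$ such that the single-input pair $A_0=A_{\rm c}+B_{\rm c}K_0$, $b_0=B_{\rm c}u_0$ is controllable. Define
$$v(\mu)=\operatorname{adj}(\mu I-A_0)b_0,\qquad\omega(\mu)=\begin{bmatrix}v(\mu)\\K_0v(\mu)+u_0\det(\mu I-A_0)\end{bmatrix}.$$
In controller canonical form, $v(\mu)=(1,\mu,\dots,\mu^{n-1})$, so its values at up to $n$ distinct points are independent. If $K=K_0+u_0k^\top$ assigns the eigenvalue $\mu$, then $k^\top v(\mu)=\det(\mu I-A_0)$. In that case $v(\mu)$ is an eigenvector and $\omega(\mu)=\begin{bmatrix}I\\K\end{bmatrix}v(\mu)$.

The region $\mathcal S'$ contains a segment of the upper edge $\{\operatorname{Re}(\kappa z)=0,\ \operatorname{Im}z>0\}$. Choose distinct $\mu_1,\dots,\mu_{10}$ on it such that
$$\Psi_2:=\big[\omega(\mu_i)^\top\mathbf A^{-1}\omega(\mu_l)\big]_{i,l=6}^{10}$$
is nonsingular. This is possible because $\det\Psi_2$ is a polynomial that is positive at distinct real arguments, and so cannot vanish on a product of segments.

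Let $\mu_{11},\dots,\mu_{20}$ be the conjugates of $\mu_1,\dots,\mu_{10}$. Let the remaining $\mu_i$ be distinct real numbers near $\operatorname{Re}\mu_1$, which lie in both $\mathcal S'$ and the cone. Choose $K$ of the above form to assign $\mu_1,\dots,\mu_n$.

*Step 2: the Lyapunov matrix.* Let $v_i=v(\mu_i)$, and let $w_i$ be the dual basis, $w_i^*v_l=\delta_{il}$. Set $P_0=\sum_i\pi_iv_iv_i^*$ and $Y_0=KP_0$, with positive weights $\pi_i$ that agree on conjugate pairs. Then $P_0$ is real and positive definite. It satisfies the noise-free inequality for $\mathcal S'$, because all $\mu_i$ lie in $\mathcal S'$.

At $p_0=(\Theta_0,Q,0)$, the form $\Xi_{p_0}$ has matrix $\sum_i2\pi_i\operatorname{Re}(\kappa\mu_i)v_iv_i^*\preceq0$. Its kernel is $\mathcal N_0=\operatorname{span}(w_1,\dots,w_{10})$.

Take $\pi_i=\sigma$ for $i\le5$ and $\pi_i=1/\sigma$ for $6\le i\le10$. Use coordinates $y=(y',y'')\in\mathbb C^5\times\mathbb C^5$ on $\mathcal N_0$, in which
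$$\xi=\sum_{i=1}^5y_iw_i+\sigma\sum_{i=6}^{10}y_iw_i,\qquad\Theta_0\xi=\sigma\sum_{i=1}^5y_i\omega(\mu_i)+\sum_{i=6}^{10}y_i\omega(\mu_i).$$
As $\sigma\to0$,
$$\phi\to y'^*\Phi_1y'-y''^*\Phi_2y'',\qquad\psi\to y'^\top\Psi_1y'-\kappa^2y''^\top\Psi_2y'',$$
with $\Phi_1,\Phi_2\succ0$ and some symmetric $\Psi_1$.

The limit of $\phi$ vanishes on each subspace $y''=\zeta\,\Phi_2^{-1/2}\Phi_1^{1/2}y'$ with $|\zeta|=1$. On this subspace, the determinant of the limit of $\psi$ is a polynomial in $\zeta$ with nonzero leading coefficient. So the limit pair is obstructing. All nearby pairs are obstructing too, because a Hermitian form near a nondegenerate one is congruent to it by a matrix near $I$. Fix $\sigma$ so small that $(\phi,\psi)$ lies in this open set of pairs.

*Step 3: adding noise.* Apply Lemma 3 with $\mathbb G$ the group of plane rotations, which act on $\xi$ as complex scalars of modulus one. By (ii) and the implicit function theorem, for every small $\epsilon>0$ there is $\Theta$ with $\Sigma_p=0$, and $\Theta\to\Theta_0$ as $\epsilon\to0$. By continuity, the inequality for $\mathcal S'$ holds on all of $\mathcal C$, and $(\phi,\psi)$ is obstructing on $E_p\mathcal N_0$. Property (iii) and Lemma 4 finish the proof. ∎

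**Example 5.** Theorem 3 covers the performance region $\mathcal S(\ell,\rho,\theta)$ of [3, Ex. 1] whenever the cone constraint cuts it, that is, whenever $\ell<\rho\cos\theta$.

We do not know whether the orders 5 and 20 are the smallest possible.

## VII. Proof for generic LMI regions

This section proves Theorem 1(b). Shifting $A$ by $cI$, we may assume $c=0$. The distinguished summand is $(-I,\beta)$, where $\beta=\beta_1$ is irreducible, not redundant, of size $s$ and of rank $r\ge2$.

Let $\mathbb D$ be the algebra of real matrices that commute with $\beta$ and $\beta^\top$. It is closed under transposition. Its symmetric elements are scalar, since their eigenspaces are invariant under $\beta$ and $\beta^\top$. Hence $g^\top g=\|g\|^2I$ for all $g\in\mathbb D$. Irreducibility also gives
$$\ker\beta\cap\ker\beta^\top=\{0\}.\tag{9}$$
The eigenspace belonging to $\lambda_1(X)$ is
$$\mathcal E(X):=\{V:XV\beta^\top+X^\top V\beta=\lambda_1(X)V\}.$$
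It is closed under right multiplication by $\mathbb D$.

### A. Boundary points with minimal kernel

The next lemma is a real counterpart of generic kernel properties of complex pencils, cf. [9].

**Lemma 5.** For every $k$ there are real square matrices $X^{(1)},\dots,X^{(k)}$ and matrices $V_1,\dots,V_k$ of full column rank $s$ such that
$$\lambda_1(X^{(i)})=1>\lambda_l(X^{(i)})\ \ (l\ne1),\qquad\mathcal E(X^{(i)})=V_i\mathbb D,$$
and $X^{(1)}\oplus\dots\oplus X^{(k)}$ has simple eigenvalues.

*Proof.* *Step 1: regular points.* Call $X$ admissible if $\lambda_1(X)>0$ and $\lambda_1(X)>\lambda_l(X)$ for all $l\ne1$. Such matrices exist because $\beta$ is not redundant. Let $d$ be the least value of $\dim\mathcal E(X)$ over admissible matrices of all sizes. Call an admissible $X$ regular if it attains $d$.

Multiplicity cannot increase under small perturbations. So the regular matrices of each size form an open set, on which $\lambda_1$ and $\mathcal E$ vary smoothly. For $V\in\mathcal E(X)$ with $|V|=1$, the linear function $2\langle\,\cdot\,,V\beta V^\top\rangle$ is a lower bound for $\lambda_1$ that is attained at $X$. Hence, at a regular $X$,
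$$\nabla\lambda_1(X)=2V\beta V^\top\quad\text{for every }V\in\mathcal E(X)\text{ with }|V|=1.\tag{10}$$

*Step 2: full column rank.* If $X$ is regular, so is $X\oplus0\oplus0$. Therefore, for small $t>0$, so is
$$\tilde X=\begin{bmatrix}X&tI&0\\0&0&0\\tI&0&0\end{bmatrix}.$$
By the eigenvalue equation, each element of $\mathcal E(\tilde X)$ has the form
$$\tilde V=\begin{bmatrix}V\\\nu V\beta\\\nu V\beta^\top\end{bmatrix},\qquad\nu=t/\lambda_1(\tilde X).\tag{11}$$
Let $\varrho$ be the least rank of a nonzero element of $\mathcal E(X)$. For $|\tilde V|=1$, the block $V$ approaches the unit sphere of $\mathcal E(X)$ uniformly as $t\to0$. So $\operatorname{rank}V\ge\varrho$ for small $t$.

If $\mathcal R$ is the row space of $V$, that of $\tilde V$ is $\mathcal R+\mathcal R\beta+\mathcal R\beta^\top$. By irreducibility, $\operatorname{rank}\tilde V\ge\min(\varrho+1,s)$. Repeating the construction gives a regular $X$ with $\varrho=s$.

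*Step 3: the kernel.* Apply the construction once more. Let $\tilde V$ and $\tilde U$ be unit elements of $\mathcal E(\tilde X)$. Their top blocks $V$ and $U$ have rank $s$. By (10), $\tilde V\beta\tilde V^\top=\tilde U\beta\tilde U^\top$. By (11), the blocks of this identity and their transposes give
$$VwV^\top=UwU^\top$$
for every product $w$ of one or two factors from $\{\beta,\beta^\top\}$.

Since $\beta\beta^\top+\beta^\top\beta\succ0$ by (9), $U$ and $V$ have the same range. So $U=Vg$ with $g$ invertible, and $gwg^\top=w$ for all these $w$. For $w_1,w_2\in\{\beta,\beta^\top\}$, it follows that
$$gw_1(w_2g^\top-g^\top w_2)=w_1w_2-w_1w_2=0.$$
By (9), $g^\top$ commutes with $w_2$. Thus $g\in\mathbb D$ and $\tilde U=\tilde Vg$. We have shown that $\mathcal E(\tilde X)=\tilde V\mathbb D$ and $d=\dim\mathbb D$.

*Step 4: the eigenvalues.* Scale $\tilde X$ so that $\lambda_1(\tilde X)=1$. For $X$ near $\tilde X$, the space $\mathcal E(X)$ contains some $V$ of rank $s$, and it equals $V\mathbb D$ by dimension.

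Consider the smooth hypersurface $\{\lambda_1=1\}$ near $\tilde X$. By homogeneity, the matrices with simple eigenvalues are open and dense in it. For fixed $\mu\in\mathbb C$, the function $\det(X-\mu I)$ cannot vanish on an open piece of the hypersurface. Otherwise, at a point with simple eigenvalues, its gradient, which has rank one, would be a complex multiple of (10), which has rank $r\ge2$. So $X^{(1)},\dots,X^{(k)}$ can be chosen successively with simple and disjoint spectra. ∎

### B. Proof of Theorem 1(b)

Let the columns of $R\in\mathbb R^{s\times r}$ be an orthonormal basis of the range of $\beta^\top$, and let $L=\beta R$. Then $\beta=LR^\top$. For $g\in\mathbb D$, put $\hat g:=R^\top gR$. The range of $\beta^\top$ is invariant under $\mathbb D$, so
$$gR=R\hat g,\qquad gL=L\hat g.$$
The map $g\mapsto\hat g$ preserves the identity, products and transposes. Consequently, $\Xi_p$ is invariant under the group $\mathbb G$ of orthogonal elements of $\mathbb D$.

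Take $k=10$ if $\mathbb D=\mathbb RI$, and $k=5$ otherwise. For $y\in\mathbb D^k$, let $\hat y\in\mathbb R^{kr\times r}$ be the stack of $\hat y_1,\dots,\hat y_k$. Let $\mathcal H_0$ be the space of quadratic forms on $\mathbb D^k$ that are invariant under right multiplication by $\mathbb G$.

*Step 1: a target cone.* We find a symmetric $G_\circ\in\mathbb R^{kr\times kr}$ such that
$$\mathcal K:=\{h\in\mathcal H_0:h(y)\ge0\text{ whenever }\hat y^\top G_\circ\hat y=0\}\tag{12}$$
is not a shadow.

Suppose that $\mathbb D=\mathbb RI$. Identify $y\in\mathbb R^{10}$ with $\xi\in\mathbb C^5$, and let $G_1$ and $G_2$ be the symmetric matrices of $\operatorname{Re}\xi^\top\xi$ and $\operatorname{Im}\xi^\top\xi$. Since $r\ge2$, we can take
$$G_\circ=G_1\otimes e_1e_1^\top+G_2\otimes e_2e_2^\top.$$
Here $\hat y=y\otimes I_r$, so the constraint in (12) is $\xi^\top\xi=0$. The Hermitian forms in $\mathcal K$ make up $\mathcal P$, and Lemma 1 and Fact 3 apply.

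Otherwise, $\mathbb D$ contains a nonzero skew-symmetric matrix, and hence a skew-symmetric $J$ with $J^2=-I$. Identify $\operatorname{span}(I,J)$ with $\mathbb C$. Choose a symmetric orthogonal $C$ with $C\hat J=-\hat JC$, that is, a conjugation for the complex structure $\hat J$. With $G_\circ=I_5\otimes C$, the constraint in (12) is
$$\sum_{i=1}^5\hat y_i^\top C\hat y_i=0.\tag{13}$$
For $z,w\in\mathbb C$, we have $\hat z^\top C\hat w=C\,\widehat{zw}$. Therefore (13) reduces to $y^\top y=0$ on $\mathbb C^5\subseteq\mathbb D^5$. For the same reason, its left side is unchanged by $y\mapsto Oy$ for all $y\in\mathbb D^5$ and $O\in\mathbb O$.

The $i$-th term of (13) has spectral norm $\|y_i\|^2$. By the triangle inequality, $\mathcal K$ contains the form $\sum_{i\ge2}\|y_i\|^2-\|y_1\|^2$, and hence its compositions with all $O\in\mathbb O$. The restrictions of the elements of $\mathcal K$ to $\mathbb C^5$ are Hermitian and form a cone as in Lemma 1. So again $\mathcal K$ is not a shadow.

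*Step 2: a noise-free boundary point.* Let $\bar n$ be the size of $X^{(1)}\oplus\dots\oplus X^{(k)}$ in Lemma 5. For $n\ge\bar n$, append a diagonal block of size $n-\bar n$. Choose its entries so small that all $\lambda_l$ are less than 1 on it, and so that the full matrix $X$ has simple eigenvalues.

By controllability, some $A_{\rm c}+B_{\rm c}K$ has the same eigenvalues as $X$, and is thus similar to $X$. A change of state coordinates acts linearly on $\mathcal F$, and by congruence on $\mathbf A$ and $\mathbf Q$. So we may assume $A_{\rm c}+B_{\rm c}K=X$.

Let $P_0=I$, $Y_0=K$ and $p_0=(\Theta_0,Q_0,0)$, with $Q_0$ chosen below. The other summands hold strictly, and $\Xi_{p_0}$ is negative semidefinite. After padding the $V_i$ with zero rows, its kernel is
$$\mathcal N_0=\Big\{V(y):=\sum_{i=1}^kV_iy_i:\ y\in\mathbb D^k\Big\}.$$
The matrices $\mathsf L=[V_1L\ \cdots\ V_kL]$ and $\mathsf R=[V_1R\ \cdots\ V_kR]$ have full column rank, and
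$$\langle H,V(y)\beta V(y)^\top\rangle=\langle\hat y,(\mathsf L^\top H\mathsf R)\hat y\rangle.\tag{14}$$
In particular, $\mathsf L^\top H\mathsf R$ can be any $kr\times kr$ matrix.

The self-adjoint operator of a form in $\mathcal H_0$ commutes with right multiplication by $\mathbb D$. It is therefore left multiplication by a matrix $(h_{il})$ over $\mathbb D$. The form equals
$$\sum_{i,l}\langle y_i,h_{il}y_l\rangle=\frac sr\sum_{i,l}\langle\hat y_i,\hat h_{il}\hat y_l\rangle,$$
which is of type (14). Thus Lemma 3 applies.

*Step 3: the choice of $\mathbf Q$.* Define $\mathsf L_p$ and $\mathsf R_p$ like $\mathsf L$ and $\mathsf R$, with $E_pV_i$ in place of $V_i$. By Lemma 3(i), $E_pV(y)=\sum_i(E_pV_i)y_i$. Hence
$$\Gamma_p[E_pV(y)]=\hat y^\top G_p\hat y,\qquad G_p:=\mathsf L_p^\top Q\mathsf L_p-\mathsf R_p^\top\Theta^\top\mathbf A^{-1}\Theta\,\mathsf R_p.$$
Scale $G_\circ$ down so that $G_\circ+\mathsf R^\top\Theta_0^\top\mathbf A^{-1}\Theta_0\mathsf R\succ0$. This leaves $\mathcal K$ unchanged. Since $\mathsf L$ has full column rank, there is $Q_0\succ0$ with $G_{p_0}=G_\circ$.

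At $p_0$, the derivative of $(\Sigma_p,G_p)$ with respect to $(\Theta,Q)$ is surjective. Indeed, variations of $\Theta$ give all variations of $\Sigma_p$, by Lemma 3(ii). A variation $Q'$ leaves $\Sigma_p$ fixed and changes $G_p$ by the arbitrary symmetric matrix $\mathsf L^\top Q'\mathsf L$.

By the implicit function theorem, for every small $\epsilon>0$ there is $(\Theta,Q)$ with
$$\Sigma_p=0,\qquad G_p=G_\circ,$$
and $(\Theta,Q)\to(\Theta_0,Q_0)$ as $\epsilon\to0$. For small $\epsilon$, we have $P\succ0$ and $Q\succ0$, and the other summands hold on all of $\mathcal C$. By Lemma 3(iii), Lemma 2 applies, with $\mathcal H_+$ identified with $\mathcal K$. By Step 1, $\mathcal F$ has no exact LMI for $\mathbf Q=\epsilon^2Q$. ∎

## Appendix

We prove Lemma 1. Step 3 follows the argument of Scheiderer [15], in the elementary form introduced by Fawzi [7].

*Step 1: a chart of the quadric.* Use the coordinates $z=(\xi_1,\xi_2,\xi_3)$, $a=\xi_4+j\xi_5$ and $b=-\xi_4+j\xi_5$, so that $\xi^\top\xi=z^\top z-ab$. Let $\xi(z)$ be the point with $a=1$ and $b=z^\top z$. Then
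$$f(z):=2h_0(\xi(z))=1+2(|z_2|^2+|z_3|^2-|z_1|^2)+|z^\top z|^2.$$
For $z_0\in\mathbb C^3$ and $t>0$, the linear map
$$(z,a,b)\mapsto\big(z-az_0,\ ta,\ (b-2z_0^\top z+a\,z_0^\top z_0)/t\big)$$
preserves $z^\top z-ab$ and sends $\xi(z)$ to $t\,\xi((z-z_0)/t)$. So every cone $\mathcal K$ as in the lemma contains a form $h$ with
$$h(\xi(z))=f((z-z_0)/t).\tag{15}$$

*Step 2: $f$ is not a sum of squares of real polynomials on $\mathbb R^6$.* Suppose that $f=\sum_i(c_i+l_i+q_i)^2$, with $c_i$, $l_i$, $q_i$ homogeneous of degrees 0, 1, 2. Then $\sum_iq_i^2=|z^\top z|^2$. So the Hermitian form $\chi_i(z):=q_i(z)+q_i(jz)$ vanishes wherever $z^\top z=0$.

Adding its values at $e_k+je_l$ and $e_k-je_l$ gives $\chi_i(e_k)+\chi_i(e_l)=0$ for $k\ne l$. With three indices, this forces $\chi_i(e_1)=0$. The quadratic part $f_2=\sum_i(l_i^2+2c_iq_i)$ of $f$ then satisfies $f_2(e_1)+f_2(je_1)\ge0$. But this sum equals $-4$.

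*Step 3: if $\mathcal K$ is a shadow, then $f$ is such a sum.* Write $\mathcal K=\{h_w:\Lambda(w)\succeq0\}$ with $h_w$ affine in $w$. After restricting $w$ to the affine hull of the solution set and removing the common kernel, the LMI is strictly feasible. Since $h_w(\xi(z))\ge0$ on the solution set, semidefinite duality gives, for each $z$, a matrix $U(z)$ and a scalar $u_0(z)$ such that
$$h_w(\xi(z))=\langle\Lambda(w),U(z)U(z)^\top\rangle+u_0(z)^2\quad\text{for all }w.$$
These can be chosen as semialgebraic functions of $z$. They are then real analytic on a ball around some point $z_0$ [4].

On this ball, let $\mathcal V$ be the span of $u_0$ and the entries of $U$. For every $h\in\mathcal K$, the function $h(\xi(z))$ is a sum of squares of elements of $\mathcal V$. By filtering $\mathcal V$ by order of vanishing at $z_0$, choose a basis $u_1,\dots,u_N$ whose lowest-order Taylor terms, of degrees $d_i$, are linearly independent.

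As $t\to0$, the vector $u^t(\zeta):=(t^{-d_i}u_i(z_0+t\zeta))_{i=1}^N$ converges, uniformly for $|\zeta|\le1$, to a vector $u^0$ of linearly independent polynomials. By (15), for small $t$ there is $S_t\succeq0$ with $f=(u^t)^\top S_tu^t$ on the unit ball. Integrating over that ball gives
$$\int f=\Big\langle S_t,\int u^t(u^t)^\top\Big\rangle.$$
The integral on the right tends to a positive definite matrix, so $S_t$ is bounded. A limit point $S\succeq0$ satisfies $f=(u^0)^\top Su^0$. This contradicts Step 2. ∎

## References

[1] R. G. Bettiol, M. Kummer, and R. A. E. Mendes. Convex algebraic geometry of curvature operators. arXiv:1908.03713, 2019.

[2] A. Bisoffi, C. De Persis, and P. Tesi. Data-driven control via Petersen's lemma. arXiv:2109.12175, 2021.

[3] A. Bisoffi, C. De Persis, and P. Tesi. Learning controllers for performance through LMI regions. arXiv:2110.10777, 2021.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

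[5] M. Chilali and P. Gahinet. $H_\infty$ design with pole placement constraints: an LMI approach. *IEEE Trans. Autom. Control*, 41(3):358–367, 1996.

[6] M. Chilali, P. Gahinet, and P. Apkarian. Robust pole placement in LMI regions. *IEEE Trans. Autom. Control*, 44(12):2257–2270, 1999.

[7] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. arXiv:1905.02575, 2019.

[8] J. W. Helton, I. Klep, and S. McCullough. The matricial relaxation of a linear matrix inequality. *Math. Program.*, 138, 2013.

[9] J. W. Helton, I. Klep, and J. Volčič. Geometry of free loci and factorization of noncommutative polynomials. *Adv. Math.*, 331, 2018.

[10] M. Heymann. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Trans. Autom. Control*, 13(6), 1968.

[11] D. Lee. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821, 2026.

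[12] T. Netzer and D. Plaumann. *Geometry of Linear Matrix Inequalities*. Birkhäuser, 2023.

[13] I. R. Petersen. A stabilization algorithm for a class of uncertain linear systems. *Systems & Control Letters*, 8(4):351–357, 1987.

[14] L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, and J. C. Doyle. A formula for computation of the real stability radius. *Automatica*, 31(6), 1995.

[15] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2(1), 2018. arXiv:1612.07048.

[16] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi. From noisy data to feedback controllers: nonconservative design via a matrix S-lemma. *IEEE Trans. Autom. Control*, 67(1), 2022.
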